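# Optimal Weights for Gradient Codes on a Bernoulli Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes built from balanced incomplete block designs (BIBDs) are the usual benchmark for gradient coding with adversarial stragglers. Jiang, Zhang and Wang recently proposed two ways to approach it with real coefficients: Gaussian weights on a Bernoulli mask, and nonnegative matrices with constant row and column sums and good expansion. We ask how much the coefficients can achieve on a Bernoulli mask when they are chosen after the mask is drawn. We consider $N\times N$ encoding matrices with a fixed mask density $\gamma\in(0,1)$ and $N\to\infty$.

First, we determine to leading order the smallest second singular value of a nonnegative matrix on the mask with constant row and column sums. The result extends to any prescribed floor below the average weight. At $\gamma=1/4$ the optimum is about $1.46$ times the BIBD value, compared with $2$ for equal weights. This gives a sharp threshold for the mask to support a code whose Gram matrix is dominated by that of a BIBD.

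Second, we show that with high probability no real weights match the BIBD error curve of density $\gamma$, even under optimal decoding. Every code on the mask loses a constant factor at one of two specified straggler counts.

## I. Introduction

Gradient coding [2] replicates training data among workers so that a master can estimate the gradient sum when some workers, the stragglers, do not respond. Approximate gradient codes [3], [5] accept a small error in exchange for a much smaller load. When an adversary chooses the stragglers, the BIBD codes of [4] serve as the standard of comparison.

Designs are known only for special parameters, which has led to probabilistic substitutes [1], [6]. Jiang, Zhang and Wang [1] argue that real coefficients provide the missing flexibility. Their sparse Gaussian code (SG-GC) multiplies a Bernoulli mask by Gaussian weights so as to reproduce the inner products of a design in expectation. Their expansion-preserving code (EP-GC) has nonnegative weights and constant row and column sums, and it is analyzed through its spectrum.

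The weights of the SG-GC are drawn without looking at the mask. Choosing them with knowledge of the mask changes neither the data placement nor the load. We therefore ask: *how close to a BIBD can the best weights bring a Bernoulli mask?*

We study square matrices at a fixed density and prove three results.

- Theorem 1 gives the exact asymptotic optimum for the spectral criterion of the EP-GC. The near-optimal matrix that we construct has two descriptions at once. Its entries are approximately masked Gaussians clipped from below, and its nontrivial singular values approximately follow a quarter-circle law clipped from above.
- Corollary 1 turns this optimum into a threshold density. For any fixed density below the threshold, one code on the mask meets the BIBD error formula for every number of stragglers.
- Theorem 2 concerns the error itself, under optimal decoding and with arbitrary real weights. It shows that no code on the mask follows the whole BIBD curve at the density of the mask.

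We do not determine the exact minimum error at a given number of stragglers. Our lower bounds also do not cover supports chosen adaptively by a sparsifier.

## II. Problem Formulation

There are $N$ workers and $N$ data partitions. Given an encoding matrix $E\in\mathbb R^{N\times N}$, worker $j$ returns the combination of partial gradients whose coefficients form column $j$.

**Definition 1.** For a set $\mathcal F$ of non-stragglers and for $0\le S<N$, let
$$
\operatorname{err}_{\mathcal F}(E)=\frac1N\min_{\operatorname{supp}v\subseteq\mathcal F}\|Ev-\mathbf 1\|^2,
\qquad
\operatorname{err}(E,S)=\max_{|\mathcal F|=N-S}\operatorname{err}_{\mathcal F}(E).
$$

The *mask* $B\in\{0,1\}^{N\times N}$ has independent $\mathrm{Bern}(\gamma)$ entries, where $\gamma\in(0,1)$ is fixed. A matrix is *supported on $B$* if it vanishes wherever $B$ does. With $J$ the all-one matrix, put
$$\chi=(B-\gamma J)/\sqrt{\gamma(1-\gamma)}.$$

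We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The entrywise product is $\odot$. A *line* is a row or a column. "Whp" means with probability tending to one as $N\to\infty$. Finally, $\operatorname{odds}(x)=x/(1-x)$.

**Lemma 1.** *If every column of $E$ sums to $N$, then for nonempty $\mathcal F$,*
$$
\operatorname{odds}(\operatorname{err}_{\mathcal F}(E))=\frac1N\min\{\|(E-J)v\|^2:\ \operatorname{supp}v\subseteq\mathcal F,\ \mathbf 1^\top v=1\}.
$$

*Proof.* Call the minimum $m$. The vector $(E-J)v$ is orthogonal to $\mathbf 1$. Hence the best decoder with $\mathbf 1^\top v=x$ has squared error $N(1-x)^2+x^2m$. The minimum over $x$ is $Nm/(N+m)$. ∎

## III. Existing Gradient Codes and Related Bounds

### A. BIBD Gradient Code

A symmetric design of density $p$ has $L=pN$ and $\lambda=L(L-1)/(N-1)$. Its incidence matrix $A$ satisfies
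$$A^\top\mathbf 1=L\mathbf 1,\qquad A^\top A=(L-\lambda)I+\lambda J.\tag{1}$$
Its error, computed in [4], is the number $\operatorname{err}_{\rm B}(p,S)$ given by
$$\operatorname{odds}(\operatorname{err}_{\rm B}(p,S))=\frac{1-p}{p(N-1)}\cdot\frac{S}{N-S}.\tag{2}$$
We use (2) as a benchmark whether or not the design exists.

### B. Bernoulli and Sparse Gaussian Gradient Codes

The Bernoulli code [5] uses $B$ itself. Since $\|\chi\|=(2+o(1))\sqrt N$ whp [18], the norm of $B-\gamma J$ is asymptotically twice the second singular value of a design of density $\gamma$.

The SG-GC imposes (1) in expectation. For the parameters of a symmetric design, the existence condition in [1, Theorem 1] reduces to $\gamma=1$.

### C. Expander and Expansion-Preserving Gradient Codes

Raviv et al. [3] bound the error of a regular graph in terms of its second singular value. The EP-GC applies this idea to positive weights, and it keeps the line sums constant during sparsification.

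### D. Lower Bounds and Optimal Reweighting

Every code of load $L$ has error at least $\lfloor S/L\rfloor/N$ [3]. See [7] for a version with reduced communication. When most workers straggle, this bound lies far below (2), so it cannot separate a random mask from a design.

Optimizing weights on a given graph is the fastest mixing problem [8] when the weights are nonnegative, and the fastest averaging problem [9] when they are signed. Feige and Grinberg [10] studied the smallest spectral radius over signed completions of $G(n,1/2)$. They gave a lower bound and a heuristic upper bound.

The closest rigorous result is that of Potechin and Xu [11], who determined the Lovász number of $G(n,1/2)$. They build a solution iteratively from graph matrices [13] that obey a form of free independence; see also [12]. We follow that general strategy, and our Lemma 3(a) is a statement of the same kind. The entrywise constraints in [10], [11] are equalities. To handle inequalities, we combine series and parallel compositions of graphs and prove a norm bound that is uniform over the resulting family.

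We also borrow Hermite diagram expansions as in [14], the covariance recursion of [15], the removal of linear terms from [16], and the walk counting of [17].

## IV. Reweighted Bernoulli Gradient Code

### A. Construction

Fix a floor $\alpha\in[-\infty,1)$. Let $\mathcal W_\alpha$ consist of the matrices $E$ supported on $B$ that have all line sums equal to $N$ and satisfy $E_{ij}\ge\alpha/\gamma$ whenever $B_{ij}=1$.

The average weight on the mask is about $1/\gamma$, so $\alpha$ is the floor relative to the average. The case $\alpha=0$ gives nonnegative weights, and $\alpha=-\infty$ gives unrestricted weights.

The *reweighted code* is a minimizer of $\|E-J\|$ over $\mathcal W_\alpha$. Finding it is a semidefinite program. For $\alpha\ge0$, the objective is the second singular value of $E$.

### B. Optimal Expansion

Let $s$ have the quarter-circle density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$. For $0<t<2$, put
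$$m_1=\mathbb E[s\min(s,t)],\qquad m_2=\mathbb E[\min(s,t)^2].$$
Then $m_1$ increases continuously from $0$ to $1$, and $m_1^2<m_2<m_1$.

Let $\xi$ be a standard Gaussian independent of $B$. For $\beta\in\mathbb R$ and $h\in[-\infty,\infty)$, define
$$
\psi(x)=\max(h,\beta+x),\qquad a=\mathbb E[B_{11}\psi(\xi)],
$$
$$
V=\operatorname{Var}[B_{11}\psi(\xi)],\qquad q=\gamma\,\mathbb P[\beta+\xi>h].
$$
Consider the following system in $(\beta,h,t)$:
$$
a>0,\qquad h=\frac{\alpha a}{\gamma},\qquad q+m_1=1,\qquad \frac{q^2}{V}+\frac{m_1^2}{m_2}=1.\tag{3}
$$

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\alpha\in[-\infty,1)$. System (3) has a solution. For every solution,*
$$
\frac1{\sqrt N}\min_{E\in\mathcal W_\alpha}\|E-J\|\ \longrightarrow\ \rho(\gamma,\alpha):=\frac ta\sqrt{\frac V{m_2}}
$$
*in probability. In particular, all solutions give the same value.*

The proof is in Appendix A.

### C. Feasible Parameter Regime and Error Performance

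Say that a real matrix $A$ *meets the design conditions at density $p$* if
$$A^\top\mathbf 1=L\mathbf 1,\qquad A^\top A\preceq(L-\lambda)I+\lambda J,$$
with $L$ and $\lambda$ as in Section III-A. This relaxes (1) to an inequality, but it concerns the realized matrix rather than an expectation.

**Corollary 1.** *Fix $\gamma,p\in(0,1)$ and $\alpha\in[-\infty,1)$, and put $p^*=1/(1+\rho(\gamma,\alpha)^2)$.*

1. *If $p<p^*$, then whp the reweighted code $E$ exists, $pE$ meets the design conditions at density $p$, and $\operatorname{err}(E,S)\le\operatorname{err}_{\rm B}(p,S)$ for all $0\le S<N$.*
2. *If $p>p^*$, then whp no matrix supported on $B$ whose weights are at least $\alpha p/\gamma$ meets these conditions.*

*Proof.* If $A$ meets the conditions, then $\mathbf 1^\top A\mathbf 1=NL$ and $\|A\mathbf 1\|^2\le NL^2$. Equality holds in Cauchy–Schwarz, so every row sums to $L$. For a matrix $A=pE$ with line sums $L$, the conditions are equivalent to
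$$\|E-J\|^2\le\frac{L-\lambda}{p^2}=\frac{(1-p)N^2}{p(N-1)}.$$
Theorem 1 now gives the threshold.

For the error bound, use $v=\mathbf 1_{\mathcal F}/(N-S)$ in Lemma 1. We have $(E-J)\mathbf 1=0$ and $\|v-\mathbf 1/N\|^2=S/(N(N-S))$, so the odds are at most the right side of (2). ∎

### D. Numerical Evaluation

The ratio of the optimum to the value for a design of density $\gamma$ tends to $\rho\sqrt{\gamma/(1-\gamma)}$. The table gives rounded values of this ratio, obtained from (3). They are not used in any proof.

| $\gamma$ | $\alpha=-\infty$ | $\alpha=0$ | $\alpha=0.5$ | $\alpha=0.9$ | equal weights |
|---|---|---|---|---|---|
| $1/4$ | 1.46 | 1.46 | 1.47 | 1.60 | 2 |
| $1/2$ | 1.33 | 1.33 | 1.34 | 1.48 | 2 |

For nonnegative weights, the thresholds $p^*$ are about $0.136$ and $0.362$. At these densities negative coefficients add almost nothing. A large part of the gain remains even when no weight may fall below $90\%$ of the average.

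**Remark 1.** For $\alpha=-\infty$ we have $q=\gamma$, $a=\gamma\beta$ and $V=\gamma+\gamma(1-\gamma)\beta^2$. System (3) then gives
$$\mathbb E[s(s-t)_+]=\gamma,\qquad \rho^2=\frac{t^2}{m_1-m_2}=\frac{t}{\mathbb E(s-t)_+}.$$
Thus $t^2\le\gamma\rho^2\le2t$, and $t\to2$ as $\gamma\to0$. The ratio therefore tends to $2$. In this limit, even unrestricted weights lose their spectral advantage over equal weights.

## V. A Converse for Arbitrary Real Weights

A code might have small error without meeting a spectral condition. The next theorem places no restriction on signs, line sums or the decoder.

**Theorem 2.** *For every $\gamma\in(0,1)$ there are $\tau\in(0,1)$ and $c>0$ such that whp every real matrix $E$ supported on $B$ satisfies*
$$\operatorname{err}(E,S)\ge(1+c)\operatorname{err}_{\rm B}(\gamma,S)$$
*for at least one of $S=N-1$ and $S=N-\lfloor\tau N\rfloor$.*

Good performance at the first value forces the weights to be nearly equal. An adversary can then exploit the random correlations between columns at the second value.

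Let $W=\chi/\sqrt N$ have columns $w_j$. The following lemma is proved in Appendix B.

**Lemma 2.** *There is $c_0=c_0(\gamma)>0$ such that, for all small enough $\tau$, the following holds whp. For every $\mathcal F$ with $|\mathcal F|\le\tau N$, at least $c_0N$ indices $j\notin\mathcal F$ satisfy $\langle w_j,W\mathbf 1_{\mathcal F}\rangle\ge c_0\sqrt{|\mathcal F|/N}$.*

*Proof of Theorem 2.* Implied constants depend only on $\gamma$. Assume that the event of Lemma 2 holds, that $\|W\|\le3$, and that every column of $B$ has $(\gamma+o(1))N$ ones.

Since $\operatorname{err}_{\rm B}(\gamma,S)\le1-\gamma$, it suffices to show that the odds of the error exceed (2), with $p=\gamma$, by a factor $1+\tau^2$ at one of the two values. Suppose that this fails for some $E$.

*Step 1: the code is close to the mask.* No column of $E$ sums to zero, since otherwise $\operatorname{err}(E,N-1)=1$. Rescale the columns to sum to $N$, which changes no error. Put
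$$X^0=\sqrt{\frac{\gamma}{(1-\gamma)N}}\,(E-J),\qquad n_0=\lfloor\tau N\rfloor.$$
By Lemma 1, every $\mathcal F$ of size $1$ or $n_0$ satisfies
$$\min\{\|X^0v\|^2:\operatorname{supp}v\subseteq\mathcal F,\ \mathbf 1^\top v=1\}\le\frac{1+\tau^2}{|\mathcal F|}.\tag{4}$$
In particular, the columns satisfy $\|x_j^0\|^2\le1+\tau^2$. Because $E$ is supported on $B$,
$$\langle x_j^0,w_j\rangle=\frac{N-\sum_iB_{ij}}{(1-\gamma)N}=1+o(1).$$
Also $\|w_j\|^2=1+o(1)$. Hence $\|X^0-W\|_F^2\le2\tau^2N$.

At most $2\tau^2N$ singular values of $X^0-W$ exceed one. Let $\Pi$ project away their left singular vectors, and put $X=\Pi X^0$, with columns $x_j$. Then
$$\|X\|\le4,\qquad\|X-W\|_F\le6\tau\sqrt N.$$

*Step 2: choosing the non-stragglers.* We add workers to $\mathcal F$ one at a time. With $n=|\mathcal F|$, we maintain a vector $y\in\operatorname{span}\{x_j:j\in\mathcal F\}$ such that
$$\langle x_j,y\rangle=1\ \ (j\in\mathcal F),\qquad\|y\|^2\le2n,\qquad\|r\|^2\le D\tau n,$$
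where $r=X^\top y-W^\top W\mathbf 1_{\mathcal F}$. The constant $D\ge1$ is chosen below, and $\tau$ is then taken small. Initially $\mathcal F=\emptyset$ and $y=0$.

Suppose that $n<n_0$. Let $u_j$ be the component of $x_j$ orthogonal to the current span. Averages over all $j$ satisfy
$$
\operatorname{avg}\big(\|x_j-u_j\|^2+\langle x_j,y\rangle^2\big)=O(\tau),
$$
$$
\operatorname{avg}\big(\|x_j-w_j\|^2+\|(X-W)^\top w_j\|^2\big)=O(\tau^2),
$$
$$
\operatorname{avg}\big(r_j^2+\langle Xr,u_j\rangle^2+\langle Wr,w_j\rangle^2\big)=O(\|r\|^2/N)=O(D\tau^2).
$$
By Markov's inequality, some index $j$ supplied by Lemma 2 has each of these three quantities at most $4/c_0$ times its average. For this index,
$$\|u_j\|^2=1+O(\tau),\qquad\zeta:=\frac{1-\langle x_j,y\rangle}{\|u_j\|^2}=1+O(\sqrt\tau).$$

Add $j$ to $\mathcal F$ and replace $y$ by $y+\zeta u_j$. All the required inner products then equal one. The vector $r$ changes by
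$$\zeta X^\top u_j-W^\top w_j=X^\top(\zeta u_j-w_j)+(X-W)^\top w_j.$$
This change has squared norm $O(\tau)$, and its inner product with $r$ is $O(\sqrt D\,\tau)$. So $\|r\|^2$ grows by $O(\sqrt D\,\tau)$, which is at most $D\tau$ for a large constant $D$.

Before the update, $\langle x_j,y\rangle=\langle w_j,W\mathbf 1_{\mathcal F}\rangle+r_j\ge c_0\sqrt{n/N}-O(\tau)$. Hence $\|y\|^2$ grows by
$$\frac{(1-\langle x_j,y\rangle)^2}{\|u_j\|^2}\le1-2c_0\sqrt{n/N}+O(\tau)\le2.$$
This completes the induction.

*Step 3: the contradiction.* Summing the increments gives $\|y\|^2\le n_0(1-c_0\sqrt\tau)$ for small $\tau$ and large $N$. Every $v$ allowed in (4) has $\langle Xv,y\rangle=1$, so
$$\|X^0v\|^2\ge\|Xv\|^2\ge\|y\|^{-2}\ge\frac{1+c_0\sqrt\tau}{n_0}.$$
This contradicts (4) for small $\tau$. ∎

## VI. Conclusion

For a square Bernoulli mask of fixed density, we found the best expansion that weights with a given floor and constant line sums can achieve. We also showed that no real weights follow the full BIBD error curve at the same density. To follow that curve, one must choose the placement as well as the coefficients. It remains open to find the minimum error at a fixed straggler fraction, and to decide whether Theorem 2 holds at $S=N-\lfloor\tau N\rfloor$ alone.

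## Appendix A. Proof for the Reweighted Bernoulli Gradient Code

We set up graph matrices and state three lemmas, whose proofs are in Appendix B. We then prove Theorem 1.

### A. Definitions and Lemmas

A *shape* $\Gamma$ is a finite simple bipartite graph whose vertices are typed as rows or columns. It has a left and a right terminal, which may coincide, and no other vertex is isolated. Write $v(\Gamma)$ and $e(\Gamma)$ for its numbers of vertices and edges. Its graph matrix is
$$\Phi(\Gamma)_{ij}=N^{-(v(\Gamma)-1)/2}\sum_\varphi\ \prod_{\text{edges }xy}\chi_{\varphi(x)\varphi(y)}.$$
Here $x$ denotes the row end of an edge. The sum is over type-preserving injections into the $N$ rows and $N$ columns that send the terminals to $i$ and $j$.

Extend $\Phi$ linearly to finite combinations of isomorphism classes of shapes. Let $\langle\Gamma,\Gamma'\rangle$ count the isomorphisms that preserve types and terminals. For $g=\sum g_\Gamma\Gamma$, put
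$$|g|^2=\sum g_\Gamma^2\langle\Gamma,\Gamma\rangle,\qquad|g|_e^2=\sum e(\Gamma)\,g_\Gamma^2\langle\Gamma,\Gamma\rangle.$$
Infinite combinations are taken in the Hilbert space with norm $|\cdot|$.

A *block* is a connected shape from a row to a column that stays connected when any one vertex is deleted. A single edge is a block.

A *chain* of length $m$ joins $m$ blocks end to end. They are traversed in alternating directions, and the right terminal is a column. The chain of length zero is a single column vertex. For a combination $g$ of blocks, let $g^{\circ m}$ be the multilinear expansion of the chain of $m$ copies of $g$.

A chain is *long* if its length is odd and at least three. The terminals of a long chain are nonadjacent, and deleting both leaves a connected graph.

Let $z$ be a combination of long chains, and let $l\in\{0,1\}$ and $k\ge0$. Place $k$ copies of $z$ and $l$ edges in parallel between a row terminal and a column terminal. Expand multilinearly and divide by $\sqrt{k!}$. Call the result $[z]_{l,k}$. It is a combination of blocks unless $(l,k)$ is $(0,0)$ or $(0,1)$. A primed sum $\sum'$ omits these two pairs.

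An isomorphism preserves the order of the blocks in a chain and permutes parallel chains. Therefore
$$\langle g^{\circ m},g'^{\circ m}\rangle=\langle g,g'\rangle^m,\qquad\langle[z]_{l,k},[z']_{l,k}\rangle=\langle z,z'\rangle^k.\tag{5}$$
Different values of $m$ involve disjoint sets of shapes, as do different pairs $(l,k)$. Edge counts add under both operations. Hence each operation is continuous in $|\cdot|_e$, and for $|g|,|z|\le1$,
$$|g^{\circ m}|_e^2\le m|g|_e^2,\qquad|[z]_{l,k}|_e^2\le1+k|z|_e^2.\tag{6}$$

Let $U_0=1$, $U_1=x$ and $U_{m+1}=xU_m-U_{m-1}$. These polynomials are orthonormal for the semicircle law on $[-2,2]$. Let $H_k$ be the orthonormal Hermite polynomials for $\xi$.

Odd functions of a matrix named $G$ act on its singular values. Functions of a matrix named $Z$ act entrywise. A random matrix is *small* if whp all its entries are $O(N^{-1/3})$.

**Lemma 3.** *Let $g$ and $z$ be fixed finite combinations of blocks and of long chains, respectively, with $|g|=|z|=1$. Put $G=\Phi(g)$ and $Z=\sqrt N\,\Phi(z)$.*

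*(a) For odd $m$, the matrix $\sqrt N\,(U_m(G)-\Phi(g^{\circ m}))$ is small. The empirical law of the singular values of $G$ converges in probability to the law of $s$.*

*(b) The matrix with entries $\chi_{ij}^lH_k(Z_{ij})$ differs from $\sqrt N\,\Phi([z]_{l,k})$ by a small matrix. The moments of $Z_{11}$ converge to those of $\xi$.*

*(c) For a fixed block or long chain $\Gamma$, whp all line averages of $\sqrt N\,\Phi(\Gamma)$ are $O(N^{-1/3})$.*

**Lemma 4.** *For every fixed finite combination $g$ of blocks, whp $\|\Phi(g)\|\le8|g|_e$.*

**Lemma 5.** *Let $E_0=J+X+R$ be a random matrix supported on $B$, with $R$ small. Suppose that whp all line averages of $E_0-J$ are $O(N^{-1/3})$. Then whp some $E$ supported on $B$ has all line sums $N$ and satisfies*
$$\max_{i,j}|E_{ij}-(E_0)_{ij}|=o(1),\qquad\|E-J\|\le\|X\|+o(\sqrt N).$$

### B. Proof of Theorem 1

**Step 1: system (3) has a solution.** Suppose first that $\alpha$ is finite. For $x\in\mathbb R$, put
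$$\mu=\mathbb E(x+\xi)_+,\qquad h=\frac{\alpha\mu}{1-\alpha},\qquad\beta=h+x.$$
Then $a=\gamma\mu/(1-\alpha)$, so the first two conditions hold. Also
$$q=\gamma\,\mathbb P[\xi>-x],\qquad V=\gamma\operatorname{Var}[(x+\xi)_+]+\frac{\gamma(1-\gamma)\mu^2}{(1-\alpha)^2}.$$
The third condition determines $t$ continuously in $x$.

As $x\to-\infty$ we have $V/q\to0$, so eventually $q^2/V+m_1^2/m_2>q+m_1=1$. As $x\to\infty$ we have $q\to\gamma$ and $V\to\infty$, so the same expression has a limit below one. The intermediate value theorem gives a solution. For $\alpha=-\infty$, apply the same argument to $\beta\in(0,\infty)$, noting that $V=q$ at $\beta=0$.

Now fix any solution. Put $\sigma=\sqrt{V/m_2}$, $\kappa=\sqrt{V-q^2}$ and $\nu=\sqrt{m_2-m_1^2}$. By (3),
$$\kappa=\sigma m_1=\sigma(1-q),\qquad q=\sigma\nu,\qquad\rho=t\sigma/a.\tag{7}$$

**Step 2: a fixed point.** Expand
$$B_{11}\psi(\xi)=\sum b_{l,k}\,\chi_{11}^lH_k(\xi).$$
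Since $\psi'$ takes only the values $0$ and $1$, Gaussian integration by parts gives $b_{0,1}=q$ and $\sum kb_{l,k}^2=\gamma\,\mathbb E\psi'(\xi)^2=q$. Also $b_{0,0}=a$. Hence
$$\textstyle\sum' b_{l,k}^2=\kappa^2,\qquad\sum'kb_{l,k}^2=q(1-q).\tag{8}$$

Let $f(x)=\max(-t,\min(x,t))$, and expand $f=\sum_{m\text{ odd}}f_mU_m$. Then $f_1=m_1$ and $\sum_{m\ge3}f_m^2=\nu^2$.

Let $x,y$ be independent semicircle variables, and write $\partial f=(f(x)-f(y))/(x-y)$. The identity $\partial U_m=\sum_{k=0}^{m-1}U_k(x)U_{m-1-k}(y)$ gives
$$\mathbb E\,\partial f=f_1,\qquad\mathbb E(\partial f)^2=\sum mf_m^2.\tag{9}$$
These formulas hold for polynomials. They extend to Lipschitz functions by uniform approximation with bounded Lipschitz constants.

We have $0\le\partial f\le1$, and $0<\partial f<1$ with positive probability. Thus
$$\sum_{m\ge3}mf_m^2<f_1-f_1^2=q(1-q).\tag{10}$$

Define
$$\operatorname{Ser}(g)=\nu^{-1}\sum_{m\ge3}f_m\,g^{\circ m},\qquad\operatorname{Par}(z)=\kappa^{-1}{\sum}'\,b_{l,k}[z]_{l,k}.$$
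By (5), these maps transform inner products by the probability generating functions
$$A(x)=\nu^{-2}\sum_{m\ge3}f_m^2x^m,\qquad C(x)=\kappa^{-2}{\sum}'\,b_{l,k}^2x^k.$$
In particular, they are continuous maps between closed unit balls. Since $\kappa\nu=q(1-q)$, equations (8) and (10) give
$$\theta:=A'(1)\,C'(1)<1.$$

Set $g_0=0$ and $g_{n+1}=\operatorname{Par}(\operatorname{Ser}(g_n))$. Then $\langle g_n,g_{n'}\rangle=x_{\min(n,n')}$, where $x_0=0$ and $x_{n+1}=C(A(x_n))$. Convexity gives $1-x_n\le\theta^n$. So $g_n$ converges to a unit vector $g_*$. With $z_*=\operatorname{Ser}(g_*)$, we have $g_*=\operatorname{Par}(z_*)$.

By (6), $|g_{n+1}|_e^2\le1+\theta|g_n|_e^2$. Fatou's lemma gives $|g_*|_e<\infty$, and hence $|z_*|_e<\infty$.

**Step 3: finite approximation.** Put $\Lambda=8(|g_*|_e+1)$ and fix a small $\delta>0$. The constants in $O(\delta)$ and $O(\sqrt\delta)$ below depend only on $\gamma$ and the chosen solution of (3). We make three choices in order.

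First, choose a polynomial $\tilde\psi$ such that
$$\inf\tilde\psi>h\ \text{ if $h$ is finite},\qquad\mathbb E\tilde\psi(\xi)=\mathbb E\psi(\xi),$$
$$\mathbb E\big[(\tilde\psi-\psi)(\xi)^2+(\tilde\psi'-\psi')(\xi)^2\big]\le\delta^2.$$
If $h=-\infty$, take $\tilde\psi=\psi$. Otherwise, for small $\eta>0$, approximate the Lipschitz function $\sqrt{\psi-h+\eta}$ by a polynomial $P$ in the Gaussian Sobolev space $W^{1,4}$, where polynomials are dense. Take $\tilde\psi=h+c'(P^2+\eta)$, with $c'$ chosen to match the mean.

Let $\tilde b_{l,k}$ be the coefficients of $B_{11}\tilde\psi(\xi)$. Then $\tilde b_{0,0}=a$ and $\sum(1+k)(\tilde b_{l,k}-b_{l,k})^2\le\delta^2$.

Second, choose an odd polynomial $\tilde f$ for which both $\sup_{[-\Lambda,\Lambda]}|\tilde f-f|$ and $\sum m(\tilde f_m-f_m)^2$ are sufficiently small. To obtain one, integrate even polynomials that converge boundedly and almost everywhere to $f'$ on $[-\Lambda,\Lambda]$, and use (9).

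Third, choose a finite unit combination $g$ sufficiently close to $g_*$ in $|\cdot|_e$. Put
$$\tilde\nu^2=\sum_{m\ge3}\tilde f_m^2,\qquad z=\tilde\nu^{-1}\sum_{m\ge3}\tilde f_m\,g^{\circ m},\qquad y={\sum}'\,\tilde b_{l,k}[z]_{l,k}.$$
The last two choices make the unit vector $z$ as close to $z_*$ in $|\cdot|_e$ as we wish. The sum defining $y$ has a fixed finite number of terms. By continuity and (6), we can therefore arrange that $|y-\kappa g|_e=O(\delta)$.

Let $G=\Phi(g)$ and $Z=\sqrt N\,\Phi(z)$. By Lemma 4, whp
$$\|G\|\le\Lambda,\qquad\|\Phi(y)-\kappa G\|=O(\delta).$$
By Lemma 3, the following identities hold up to small matrices:
$$Z=\frac{\sqrt N}{\tilde\nu}\big(\tilde f(G)-\tilde f_1G\big),\qquad B\odot\tilde\psi(Z)=aJ+\tilde b_{0,1}Z+\sqrt N\,\Phi(y).\tag{11}$$
Using (7), we obtain
$$qZ=\sqrt N\big(\sigma f(G)-\kappa G+T_1\big)+R_1,\tag{12}$$
$$B\odot\tilde\psi(Z)=aJ+\sqrt N\big(\sigma f(G)+T_2\big)+R_2,\tag{13}$$
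where $R_1,R_2$ are small and whp $\|T_1\|,\|T_2\|=O(\delta)$.

**Step 4: the upper bound.** Put $E_0=a^{-1}B\odot\tilde\psi(Z)$. If $\alpha$ is finite, its weights exceed $h/a=\alpha/\gamma$ by a margin independent of $N$. By (11) and Lemma 3(c), the line averages of $E_0-J$ are $O(N^{-1/3})$ whp.

Apply Lemma 5 to (13) divided by $a$, and use $\|f(G)\|\le t$. Whp we obtain $E\in\mathcal W_\alpha$ with
$$\|E-J\|\le(\rho+O(\delta))\sqrt N.$$

**Step 5: the lower bound.** Put $\Omega=B\odot\psi(Z)$ and $Y=\Omega-aJ-Z$. The entries of $Z$ are identically distributed, so Lemma 3(b) gives
$$\mathbb E\|\Omega-B\odot\tilde\psi(Z)\|_F^2\le(\delta^2+o(1))N^2.$$
With probability at least $1-\delta-o(1)$, this squared norm is at most $\delta N^2$ and the preceding estimates hold. By (7), (12) and (13), we then have
$$\Omega-aJ=\sqrt N\,\sigma f(G)+\Delta_1,\qquad Y=\sqrt N\,\frac\kappa q\big(G-f(G)\big)+\Delta_2,\tag{14}$$
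with $\|\Delta_1\|_F,\|\Delta_2\|_F=O(\sqrt\delta\,N)$.

Let $\omega=(\kappa/q)\,\mathbb E(s-t)_+>0$. Note that $\langle G-f(G),f(G)\rangle=t\|G-f(G)\|_*$. Lemma 3(a) and (14) therefore yield
$$\|Y\|_*\le(\omega+O(\sqrt\delta))N^{3/2},\qquad\langle Y,\Omega-aJ\rangle\ge(t\sigma\omega-O(\sqrt\delta))N^2.\tag{15}$$
Equation (14) also gives $|\langle J,\Omega-aJ\rangle|=O(\sqrt\delta\,N^2)$.

Take any $E\in\mathcal W_\alpha$. The entry $aE_{ij}$ lies in $\{x\in\mathbb R:x\ge h\}$ if $B_{ij}=1$, and in $\{0\}$ otherwise. The entry $\Omega_{ij}$ is the point of this same convex set nearest to $\beta+Z_{ij}$. Hence
$$\langle\Omega-\beta J-Z,\ aE-\Omega\rangle\ge0.$$
Since $\langle J,E-J\rangle=0$, it follows that
$$\langle Y,aE-\Omega\rangle\ge(\beta-a)\langle J,aJ-\Omega\rangle\ge-O(\sqrt\delta\,N^2).$$
Adding the second estimate in (15), we get
$$a\|Y\|_*\|E-J\|\ge a\langle Y,E-J\rangle\ge(t\sigma\omega-O(\sqrt\delta))N^2.$$
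Thus $\|E-J\|\ge(\rho-O(\sqrt\delta))\sqrt N$ for every $E\in\mathcal W_\alpha$. As $\delta$ is arbitrary, the theorem follows. ∎

## Appendix B. Proofs of the Lemmas

### A. Proof of Lemma 2

A linear combination of distinct entries of $\chi$ with a unit coefficient vector has mean zero, variance one and bounded fourth moment. The expectation of its positive part is therefore bounded below. By the Paley–Zygmund inequality, it exceeds some $c_1=c_1(\gamma)>0$ with probability at least $c_1$.

The claim is trivial for $\mathcal F=\emptyset$, so fix a nonempty $\mathcal F$ with $|\mathcal F|\le N/2$. Apply this fact to the rows of $\chi$ restricted to $\mathcal F$. A Chernoff bound gives $\|W\mathbf 1_{\mathcal F}\|^2\ge c_1^3|\mathcal F|/2$.

Now condition on the columns in $\mathcal F$ and apply the fact to the other columns. At least $c_1N/4$ of them satisfy $\langle w_j,W\mathbf 1_{\mathcal F}\rangle\ge c_1\|W\mathbf 1_{\mathcal F}\|/\sqrt N$.

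Each of the two statements fails with probability at most $e^{-c_2N}$, where $c_2=c_2(\gamma)>0$. There are at most $(e/\tau)^{\tau N}$ sets to consider, so a union bound finishes the proof for small $\tau$. ∎

### B. Proof of Lemma 3

We use hypercontractivity [19, Ch. 10]: a polynomial $P$ of degree at most $d$ in the entries of $\chi$ satisfies $\|P\|_{L^r}\le C(r,d,\gamma)\|P\|_{L^2}$ for every $r\ge2$.

Two embeddings of a shape give orthogonal monomials unless they have the same edge set. If the terminals are distinct, the entries of $\sqrt N\,\Phi(\Gamma)$ therefore have bounded $L^2$ norm. If the terminals coincide, the entries of $\Phi(\Gamma)$ do. In either case, whp all these entries are at most $N^{0.1}$ in absolute value.

For a block or long chain, the same count shows that a line average of $\sqrt N\,\Phi(\Gamma)$ has second moment $O(1/N)$. Hypercontractivity and a union bound prove (c).

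Write $M\simeq M'$ if $M-M'$ is a combination of the graph matrices of finitely many fixed shapes, with coefficients $O(N^{-1/2})$. For matrices indexed by rows and columns, $\sqrt N(M-M')$ is then small.

To expand a product of two graph matrices, we group pairs of embeddings according to which vertices they share. An edge used twice is deleted or retained, according to the identity $\chi_{ij}^2=1+c_\gamma\chi_{ij}$. Each nonterminal vertex that becomes isolated is summed out and contributes $N-O(1)$.

*Proof of (a).* Let $\Gamma$ be a block in either direction, and let $\Gamma'$ be any shape of matching type. Consider a term of $\Phi(\Gamma)\Phi(\Gamma')$ with $j\ge1$ shared vertices, including the glued terminal. Let $I$ be the set of nonterminal vertices that become isolated. The coefficient of this term is $O(N^{(|I|-j+1)/2})$.

The vertices of $I$ are shared, and so are all their neighbors in $\Gamma$. The left terminal $u$ is not in $I$, and $\Gamma$ is connected. Hence $|I|\le j-1$. It follows that multiplication by $\Phi(\Gamma)$ preserves $\simeq$.

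Suppose that $|I|=j-1$. If $I$ is empty, the term is the concatenation of the two shapes. Otherwise, let $x$ be the one shared vertex outside $I$. Since $\Gamma-x$ is connected, $I$ contains all its vertices, and so $x=u$. Every edge of $\Gamma$ is then doubled and deleted.

Now let $\Gamma'$ be a chain. In this last case, $\Gamma$ is identified with a subgraph that has no cut vertex and contains the left terminal of $\Gamma'$. That subgraph lies in the first block. The vertices of $I$ have no further edges, and the first block stays connected without $x$, so the subgraph is the whole block.

The far end of this block is a terminal or has further edges, so it must be $x$. These terms thus correspond to the terminal-preserving isomorphisms with the first block. Each removes that block, with coefficient $1+O(1/N)$.

Consequently, multiplying $\Phi(g^{\circ m})$ by $G$ or $G^\top$, as the types require, gives
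$$\Phi(g^{\circ(m+1)})+\Phi(g^{\circ(m-1)})$$
up to $\simeq$, for $m\ge1$. By induction, $U_m(G)\simeq\Phi(g^{\circ m})$. For even $m$, we read $U_m(G)$ as a polynomial in $G^\top G$.

For even $m>0$, the right side has zero diagonal. So $N^{-1}\operatorname{tr}U_m(G)\to0$ in probability, and the method of moments completes (a).

*Proof of (b).* Let $\Gamma$ and $\Gamma'$ be shapes from a row to a column. A term of $\sqrt N\,\Phi(\Gamma)\odot\Phi(\Gamma')$ with $j$ shared nonterminals has coefficient $O(N^{(|I|-j)/2})$. Since $|I|\le j$, this product also preserves $\simeq$.

Equality requires every shared nonterminal to become isolated. In each shape, the shared set is then a union of components of the graph left after deleting the terminals.

Let $\Gamma$ be a long chain and $\Gamma'$ a parallel composition of long chains. The shared set is then either empty or identifies $\Gamma$ with one branch of $\Gamma'$, which disappears. Therefore
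$$Z\odot\Phi([z]_{0,k})\simeq\sqrt{k+1}\,\Phi([z]_{0,k+1})+\sqrt k\,\Phi([z]_{0,k-1}).$$
This is the Hermite recursion, so $H_k(Z)/\sqrt N\simeq\Phi([z]_{0,k})$. Entrywise multiplication by $\chi$ adds the edge between the terminals, which gives the case $l=1$.

Taking expectations shows that $\mathbb EH_k(Z_{11})\to0$ for every $k\ge1$. This proves the convergence of moments. ∎

### C. Proof of Lemma 4

Normalize $|g|_e=1$ and put $G=\Phi(g)$. Let $\ell$ bound the number of edges of the blocks in $g$.

A *copy* $Q$ is an embedded block $\Gamma$ with its terminals marked. It enters $G$ with coefficient $c(Q)N^{-(v(Q)-1)/2}$, where $c(Q)=g_\Gamma\langle\Gamma,\Gamma\rangle$. Summing over the copies with one prescribed terminal gives
$$\sum_Qv(Q)\,c(Q)^2N^{-(v(Q)-1)}\le\sum_\Gamma v(\Gamma)\,g_\Gamma^2\langle\Gamma,\Gamma\rangle\le2.\tag{16}$$

Let $k=\lceil\ln N\rceil$. Expand $\mathbb E\operatorname{tr}(GG^\top)^k$ over closed walks $Q_1,\dots,Q_{2k}$, in which $Q_i$ leads from $x_{i-1}$ to $x_i$ and $x_{2k}=x_0$. Only walks that use each of their edges at least twice contribute.

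*Classifying the steps.* Call a vertex of $Q_i$ *new* if it lies in no earlier copy, and *final* if it lies in no later copy. By convention, $x_0$ is neither.

Because edges repeat, no vertex of $Q_i$ is both new and final, and no edge of $Q_i$ joins a new vertex to a final one. Also, $x_{i-1}$ is not new and $x_i$ is not final. By connectivity, the number $n_i$ of vertices of $Q_i$ that are neither new nor final is at least one.

Put $D=\sum_i(n_i-1)$, and let $n$ be the number of distinct vertices of the walk. Each vertex other than $x_0$ is new once and final once. Hence
$$\sum_i(v(Q_i)-1)=2(n-1)+D.\tag{17}$$

Call $Q_i$ *defective* if $n_i>1$. If $n_i=1$, deleting the exceptional vertex leaves a connected graph. So either all vertices except $x_{i-1}$ are new, or all vertices except $x_i$ are final. Call the copy *opening* in the first case and *closing* in the second.

Every edge of an opening copy appears there for the first time, and every edge of a closing copy appears there for the last time. Thus opening copies are pairwise edge-disjoint, and so are closing copies. All intermediate appearances of edges lie in the at most $D$ defective copies.

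*Pairing the steps.* Call an opening or closing copy *tainted* if it shares an edge with a defective copy. There are at most $2\ell D$ tainted copies.

Let $Q$ be an untainted closing copy. Each of its edges lies in an opening copy, and we let $Q'$ be the latest of these copies. The edges of $Q$ outside $Q'$ can meet $Q'$ only at its entry vertex. Since $Q$ is connected and has no cut vertex, $Q\subseteq Q'$.

Symmetrically, an untainted opening copy lies inside a closing copy. So if $Q'$ is also untainted, then $Q$ and $Q'$ have the same edges.

Call an opening copy and a closing copy with the same edges *paired*. Every unpaired copy is defective, tainted, or contained in a tainted copy of the opposite kind. The number of unpaired copies is therefore at most $(1+2\ell+2\ell^2)D\le5\ell^2D$.

*Summing the walks.* An edge used twice has expectation one. There are at most $\ell D$ intermediate appearances of edges. So the expectation of the monomial, times the coefficients of the unpaired copies, is at most $C^D$ in absolute value, where $C=C(g,\gamma)$.

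For the paired copies, use
$$\prod_{\text{paired}}|c(Q)|\le\frac12\prod_{\text{paired opening}}c(Q)^2+\frac12\prod_{\text{paired closing}}c(Q)^2.$$
Reversing a walk exchanges the two products. By (17), for large $N$,
$$\mathbb E\operatorname{tr}(GG^\top)^k\le\sum_{\text{walks}}N^{-(n-1)}N^{-D/4}\prod_{\text{paired opening}}c(Q)^2.$$

Each summand is at most the product of the step weights below. For each kind of step, we bound the total weight of the possible next copies, given the earlier copies and their kinds.

- A paired opening copy has weight $v(Q)c(Q)^2N^{-(v(Q)-1)}$. By (16), the total is at most $2$.
- A paired closing copy has weight $1/v(Q)$. Its entry vertex is final, so exactly one paired opening copy that is still unclosed contains this vertex. This determines the edges of $Q$. There are at most $v(Q)$ choices for its exit, so the total is at most $1$.
- An unpaired copy with $j$ new vertices has weight $N^{-j}N^{-1/(20\ell^2)}$. Each new vertex has at most $N$ choices, and each other vertex has $O(k)$ choices. The total is $O(k^{\ell+1}N^{-1/(20\ell^2)})$, which is at most $1$ for large $N$.

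There are $N$ choices for $x_0$, so $\mathbb E\operatorname{tr}(GG^\top)^k\le N\,4^{2k}$. By Markov's inequality, $\mathbb P[\|G\|>8]\le N4^{-k}\to0$. ∎

### D. Proof of Lemma 5

The line averages of $X$ are $O(N^{-1/3})$ whp. Multiplying $X$ on both sides by $I-J/N$ therefore changes it by a small matrix, and does not increase its norm. We may thus assume that all line sums of $X$ are zero.

Put
$$\Delta=\sup_{\|Y\|_*\le1}\sum_{i,j}(1-B_{ij}/\gamma)|Y_{ij}|\ \ge0.$$
We use the contraction principle [20, Theorem 4.12]. For independent uniform signs $\epsilon_i$, a bounded set of vectors $y$, and 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$, it states that
$$\mathbb E\sup_y\Big|\sum_i\epsilon_i\phi_i(y_i)\Big|\le2\,\mathbb E\sup_y\Big|\sum_i\epsilon_iy_i\Big|.$$
Symmetrize with an independent copy $B'$ of $B$, and take $\phi_{ij}(y)=|B_{ij}-B'_{ij}|\,|y|$. This gives
$$\mathbb E\Delta\le\frac2\gamma\,\mathbb E\|(\epsilon_{ij})\|=O(\sqrt N).$$
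Hence $\Delta\le N^{0.6}$ whp.

Let $r=\max_{i,j}|R_{ij}|$. Let $K$ range over the matrices supported on $B$ whose entries are at most $r/\gamma$ in absolute value. By the minimax theorem,
$$\min_K\|R+K\|=\max_{\|Y\|_*\le1}\Big(\langle R,Y\rangle-\frac r\gamma\sum_{i,j}B_{ij}|Y_{ij}|\Big)\le r\Delta=O(N^{0.3}).$$

Fix a minimizer $K$. The vectors of row sums and column sums of $R+K$ have norm $O(N^{0.8})$ and the same total. We cancel them with a matrix $K'_{ij}=B_{ij}(x_i-y_j)$. This amounts to solving a Laplacian system on the bipartite graph of $B$, with a right side orthogonal to the constants.

Whp this Laplacian is within $o(N)$, in operator norm, of $\gamma$ times the Laplacian of the complete bipartite graph. Its second smallest eigenvalue is then at least $\gamma N/2$. So there is a solution with $\|x\|+\|y\|=O(N^{-0.2})$.

The entries of $K'$ are $o(1)$, and $\|K'\|\le\|K'\|_F=O(N^{0.3})$. The matrix $E=E_0+K+K'$ has all the required properties. ∎
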